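# Vertex similarity identifies random directed graphs: Perron roots and short walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondel, Gajardo, Heymans, Senellart and Van Dooren compare directed graphs with adjacency matrices $A$ and $B$ by iterating the map $X\mapsto BXA^T+B^TXA$, and they ask whether this can detect isomorphism. Let $\rho(A,B)$ be the Perron root of the map, and let $A$ be a random directed graph with $n$ vertices and edge probability $p\le 1/2$. We prove that the following hold with probability tending to one, simultaneously for all directed graphs $B$ with at most $n$ vertices. If $np\ge\log^2n$, the graphs are isomorphic exactly when $\rho(A,A)+\rho(B,B)=2\rho(A,B)$, and the isomorphism is then the orthogonal polar factor of the similarity matrix. If $np\ge\log^4n$, they are isomorphic exactly when $\rho(W,A)=\rho(W,B)$, where $W$ is any fixed positive $7\times7$ matrix with algebraically independent entries. If $p=1/2$, the graph $A$ is determined by its numbers of walks of each orientation pattern up to length $2\log_2n+O(1)$, a length that is optimal up to $O(\log\log n)$. These results rest on an arithmetic theorem: for $np\ge\log^2n$, with probability tending to one, $A$ and $A^T$ generate the ring of all $n\times n$ integer matrices.

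## 1. From similarity scores to isomorphism

Kleinberg's hub and authority scores are the leading singular vectors of an adjacency matrix. Blondel et al. [2] interpret them as a comparison with the *structure graph* $hub\to authority$, and then allow any structure graph. For adjacency matrices $A$ and $B$ they iterate

$$X_{k+1}=BX_kA^T+B^TX_kA, \tag{1}$$

starting from the all-ones matrix. The limit of the normalized even iterates is the *similarity matrix* $\mathbf S(A,B)$. The iterates grow at the rate $\rho(A,B)$, the Perron root of the symmetric matrix

$$M(A,B)=A\otimes B+A^T\otimes B^T .$$

The closing section of [2] asks whether this construction can detect isomorphism, whether the resulting search through permutations can be limited, and whether it can measure the similarity of two whole graphs.

Kleinberg's structure graph shows the difficulty. Its Perron root against $A$ is the largest singular value of $A$, which does not change when the columns of $A$ are permuted. Larger structure graphs see more, but none of their Perron roots can distinguish $A$ from a graph $QAQ^T$ with $Q$ orthogonal. We show that for random directed graphs this ambiguity is harmless, and that one weighted structure graph of fixed size sees everything.

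A *graph* is directed unless stated otherwise, and may have loops and multiple edges. We identify it with its adjacency matrix. The random graph $D(n,p)$ has zero diagonal and independent Bernoulli($p$) entries elsewhere. We always assume $p\le1/2$, and *with high probability* means with probability tending to one as $n\to\infty$. For $A\sim D(n,p)$, the following hold with high probability against every graph $B$ with at most $n$ vertices.

- For $np\ge\log^2n$, the non-negative number $\rho(A,A)+\rho(B,B)-2\rho(A,B)$ vanishes only if the graphs are isomorphic. The isomorphism is then given by a formula in $\mathbf S(A,B)$, with no search (Theorem 8).
- For $np\ge\log^4n$, the single number $\rho(W,A)$ determines $A$, where $W$ is a fixed structure graph on seven vertices with positive, algebraically independent weights (Theorem 11).
- For $p=1/2$, the sums of the entries of the first $2\log_2n+O(1)$ iterates of (1), for the pairs $(A,A)$, $(A,B)$ and $(B,B)$, already decide isomorphism (Theorem 13).

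In the first two statements the size of $B$ must be restricted, since two disjoint copies of $A$ have the same Perron roots as $A$.

The common source of these results is Theorem 6: for $np\ge\log^2n$, with high probability every $n\times n$ integer matrix is an integer combination of products of $A$ and $A^T$. This forces an orthogonal similarity between $A$ and another graph to be a relabelling. To prove it we must exclude common invariant subspaces of $A$ and $A^T$ modulo every prime. We first reveal $H=A+A^T$ and show that, in all characteristics at once, its invariant subspaces depend on few parameters. The directions of the edges are still random, and they supply enough randomness to destroy all these subspaces.

The closest earlier work concerns the conjecture of van Dam and Haemers [4] that almost all undirected graphs are determined by their spectrum; see also [8]. Xiang [16] proved that the spectra of $G(n,1/2)$ and of its complement together determine it with high probability. He had earlier shown that for each $n$ some matrix built from the adjacency matrix by ordinary and entrywise operations has a spectrum that determines almost all graphs [15]. Here the graphs are directed and may be sparse, and one eigenvalue of a fixed linear expression in $A$ and $A^T$ suffices. The study of orthogonal similarities prime by prime goes back to Wang and Xu [14]. Generation of matrix rings was studied for uniform matrices over a finite field in [11], and for integer matrices of fixed size with large random entries in [9]. Fast isomorphism tests for random graphs are classical [1]; they use data attached to individual vertices, which our invariants do not retain.

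Section 2 contains two counting lemmas, and Section 3 studies $H$. The ring theorem is proved in Section 4. Sections 5, 6 and 7 derive the three results above.

## 2. Rank patterns over all fields

Call a polynomial *tame* if it has integer coefficients, its degree is at most $n^{O(1)}$, and the absolute values of its coefficients sum to at most $2^{n^{O(1)}}$. Call a matrix tame if it has $n^{O(1)}$ rows and columns and tame entries. Minors of a tame matrix are tame. In every application below the implied constants are absolute.

We use a theorem of Nelson [10, Theorem 2.1], which extends a bound of Rónyai, Babai and Ganapathy [13]. Let $f_1,\dots,f_N\in\mathbb Z[t_1,\dots,t_s]$ have degree at most $d$ and coefficients of absolute value at most $c$. If

$$K>\binom{Nd+s}{s}\Big(\log_2(3K)+N\log_2\big(c(eN)^d\big)\Big),$$

then at most $K$ sets $\{i:f_i(t)\ne0\}$ occur as $F$ ranges over *all* fields and $t$ over $F^s$. For $n^{O(1)}$ tame polynomials one can take $K=n^{O(s)}$.

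**Lemma 1.** *Consider $n^{O(1)}$ tame matrices in $s\ge1$ variables. As $F$ ranges over all fields and $t$ over $F^s$, the sequence of their ranks at $t$ takes at most $n^{O(s)}$ values.*

*Proof.* We use a device of Gabizon and Raz [5]. Let $V(z)$ be a matrix with $i$ columns and entries $V_{ab}=z^{ab}$. Its minor on the rows $a_1<\dots<a_i$ has degree exactly $\sum_b b\,a_b$, over any field.

Let $X$ have $i$ independent rows. The column basis of $X$ chosen greedily from the right dominates every other column basis term by term. The Cauchy–Binet expansion of $\det(XV(z))$ therefore has a unique term of highest degree, and is non-zero.

Applying this on both sides, an arbitrary matrix $X$ over $F$ has rank at least $i$ if and only if $\det(V(z')^TXV(z))\ne0$ in $F(z,z')$. The ranks are thus determined by which of $n^{O(1)}$ tame polynomials vanish at the point $(t,z,z')\in F(z,z')^{s+2}$. Nelson's theorem applies. ∎

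The next lemma is a version of Odlyzko's bound [12] in which the linear system may be chosen after the random vector is seen.

**Lemma 2.** *Let $X(t)$ be a tame matrix and $b(t)$ a tame vector in $s\ge1$ variables, and let $\varepsilon$ be a uniformly random zero-one vector. The probability that $X(t)\varepsilon=b(t)$ for some field $F$ and some $t\in F^s$ with $\operatorname{rank}X(t)\ge L$ is at most $n^{O(s)}2^{-L}$.*

*Proof.* Let $J$ be the column basis of $X(t)$ chosen greedily from the left. It is determined by the ranks of the initial segments of columns, so by Lemma 1 only $n^{O(s)}$ sets $J$ occur.

Fix one with $|J|\ge L$, and fix the entries of $\varepsilon$ outside $J$. The system becomes $X_J(t)\varepsilon_J=b'(t)$. For a solution and for $e\in J$, we have $\varepsilon_e=0$ exactly when $[X_{J\setminus e}(t)\ \ b'(t)]$ has rank $|J|-1$. By Lemma 1 again, only $n^{O(s)}$ of the $2^{|J|}$ vectors $\varepsilon_J$ can occur. ∎

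## 3. The symmetric part of a random graph

Let $A\sim D(n,p)$ and $H=A+A^T$. Let $G$ be the undirected graph of the pairs $ab$ with $H_{ab}=1$. Its edges appear independently with probability $q=2p(1-p)$, and $p\le q\le\min(2p,1/2)$. We write $e(I,J)$ for the number of edges of $G$ between disjoint sets $I$ and $J$. Put

$$m=\big\lceil \log n/\sqrt{\log\log n}\,\big\rceil ,$$

so that $m=o(\log n)$ while $m\log m/\log n\to\infty$.

**Theorem 3.** *There is an absolute constant $\delta>0$ such that, if $np\ge\log^2n$, the following hold with high probability.*

- **(H1)** *For disjoint non-empty sets $I,J$ we have $e(I,J)\ge p|I||J|/2$, provided that $|I|=|J|\ge100\log n/p$ or that $|J|\ge\max(n/5,\,n-3|I|)$.*
- **(H2)** *Over every field, every eigenvector of $H$ has more than $\delta n$ non-zero entries.*
- **(H3)** *Over every field, every eigenspace of $H$ has dimension at most $m$.*

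*Proof of (H1).* By Chernoff's bound a given pair fails with probability at most $\exp(-p|I||J|/8)$. For $|I|=i$, the two kinds of pairs contribute at most $n^{2i}n^{-12i}$ and $(n+1)^{3i}e^{-pin/40}$. The sums over $i\ge1$ tend to zero.

*Proof of (H2).* Let $u$ be an eigenvector over $F$ whose support $S$ has size $s\le\delta n$. Then $H_{S^c,S}\,u_S=0$.

Suppose first that $s\le1/p$. No vertex outside $S$ can be joined to $S$ by exactly one directed edge. Each such vertex has this property independently, with probability $2sp(1-p)^{2s-1}\ge sp/8$. These supports therefore contribute at most $\sum_{s\ge1}n^se^{-nsp/16}=o(1)$.

Now let $s>1/p$. We adapt Komlós's conditioning argument [7]. Choose a row basis of $H_{S^c,S}$ over $F$. These rows are also independent over $\mathbb Q$, so they extend to a row basis over $\mathbb Q$, indexed by a set $R$ with $|R|\le s$. Put $X=H_{R,S}$, and let $\Delta$ be its first non-zero maximal minor (or $1$ if $R$ is empty).

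There is a field $F_0$, equal to $\mathbb Q$ or to $\mathbb F_\ell$ for a prime $\ell\mid\Delta$, over which the rows of $X$ span those of $H_{S^c,S}$ and no coordinate vanishes identically on $\ker X$. If the characteristic of $F$ is zero or divides $\Delta$, take the prime field of $F$. Otherwise take $\mathbb Q$: by Cramer's rule the rational kernel has a basis over $\mathbb Z[1/\Delta]$ that reduces to a basis of the kernel over $F$, and the latter kernel contains $u_S$.

Fix $S$ and $R$ and condition on $X$. Since $|\Delta|\le(2n)^n$, there are at most $n^2$ candidates for $F_0$. For each, fix a vector $u'\in\ker X$ with no zero entry, over the algebraic closure of $F_0$. The remaining rows, at least $n-2s$ in number, are independent, and each must satisfy

$$\sum_{a\in S}(A_{ba}+A_{ab})u'_a=0 .$$

This has probability at most $7/8$. To see it, condition on all but $\lfloor1/p\rfloor$ of the variables. The free variables all vanish with probability at least $1/4$, and exactly one of them is non-zero with probability at least $1/8$. The first event makes the sum non-zero if its conditioned part is non-zero, and the second does so otherwise.

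These supports contribute at most $\big(\sum_{i\le\delta n}\binom ni\big)^2n^2(7/8)^{(1-2\delta)n}$, which tends to zero if $\delta$ is small.

*Proof of (H3).* Fix $r>m$ and put $j=\lfloor r/2\rfloor$. Call a sequence $(a_1,\dots,a_r)$ of distinct vertices *good* if $a_1a_2,\dots,a_{2j-1}a_{2j}$ are edges of $G$ and some eigenspace of $H$, over some field, is mapped bijectively onto these $r$ coordinates. We count good sequences in two ways.

Assume (H1) and (H2), and let $K$ be an eigenspace of dimension $r$. Take independent $u,u'\in K$, and classify the vertices $a$ with $(u_a,u'_a)\ne0$ by the projective point $[u_a:u_a']$. For each class, the union of the other classes is the support of an eigenvector, so it has more than $\delta n$ vertices. The classes can therefore be split into two groups with at least $\delta n/3$ vertices each. Indeed, take one large class as a group if there is one, and otherwise collect classes until that size is reached. By (H1), at least $p\delta^2n^2/18$ edges join the two groups. On the endpoints of each such edge, $u$ and $u'$ are independent.

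Choose such an edge, pass to the vectors of $K$ that vanish at its endpoints, and repeat. If $r$ is odd, (H2) leaves more than $\delta n$ choices for the last vertex. We obtain at least

$$(\delta n/5)^rp^j \tag{2}$$

good sequences.

Next we bound the expected number of good sequences, without assuming (H1) or (H2). Fix an $r$-set $R$, put $T=R^c$, and condition on the entries of $H$ outside $R\times R$. Suppose that $\ker(H-\lambda)\to F^R$ is bijective. Then $T$ indexes a column basis of $H-\lambda$ and, by symmetry, a row basis, so $(H-\lambda)_{T,T}$ is invertible.

For distinct $a,b\in R$ the matrix $(H-\lambda)_{T\cup a,\,T\cup b}$ is singular. It stays singular when its $(a,b)$ entry is replaced by $1$ exactly when $H_{ab}=1$ in $F$. As $H_{ab}\in\{0,1,2\}$, this means that $ab\in G$, whatever the characteristic. The modified matrices depend only on the conditioned entries and on $\lambda$. By Lemma 1, the induced graph $G[R]$ must belong to a family of $n^{O(1)}$ graphs fixed by the conditioning.

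For any graph $\Gamma$ on $R$, summing over its matchings $\mu$ with $j$ edges gives

$$\sum_\mu \Pr(G[R]=\Gamma)=\Big(\frac q{1-q}\Big)^j\sum_\mu\Pr(G[R]=\Gamma-\mu)\le(4p)^j,$$

because the graphs $\Gamma-\mu$ are distinct. Each matching accounts for $2^jj!$ orderings of $R$. The expected number of good sequences is thus at most $n^{O(1)}\binom nr(8p)^jj!$.

By Markov's inequality, the number (2) is reached with probability at most

$$n^{O(1)}(15/\delta)^r\,j!/r!\ \le\ n^{O(1)}(15/\delta)^r(r/2)^{-r/2}.$$

The sum over $r>m$ tends to zero. ∎

Property (H1) also shows that every independent set of $G$ has $o(n)$ vertices. In particular $G$ is not bipartite.

## 4. The ring generated by a graph and its converse

Given $H$, the edges of $G$ are directed by independent fair coins. With $E_{ab}$ denoting a matrix unit,

$$A=A_0+\sum_{ab\in G,\ a<b}\varepsilon_{ab}(E_{ab}-E_{ba}),$$

where $A_0$ depends only on $H$ and $\varepsilon$ is a uniform zero-one vector.

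Orthogonality in $F^n$ refers to the bilinear form $y^Tu$. For subspaces $U,Y\subseteq F^n$, the condition $Y\perp AU$ is a system of affine equations in $\varepsilon$. In the equation $y^TAu=0$, the coefficient of $\varepsilon_{ab}$ is

$$y_au_b-y_bu_a. \tag{3}$$

Let $r(U,Y)$ be the rank of the coefficient matrix of this system.

**Lemma 4.** *Fix $H$ satisfying (H3), and let $1\le k\le n$. The probability that, over some algebraically closed field, there are $H$-invariant subspaces $U,Y$ with*

$$\dim U\le k,\qquad \min(\dim Y,\dim Y^\perp)\le k,\qquad r(U,Y)\ge L,\qquad Y\perp AU$$

*is at most $n^{O(km)}2^{-L}$.*

*Proof.* Take a Jordan basis of $U$, so that $(H-\lambda_i)u_i=\eta_iu_{i-1}$ with $\eta_i\in\{0,1\}$ and $\eta_1=0$. By (H3), $H-\lambda_i$ has a submatrix of order $n-m$ with determinant $\Delta_i\ne0$. Let $t_i\in F^m$ consist of the entries of $u_i$ outside the columns of this submatrix. By Cramer's rule, $\Delta_iu_i$ is a linear function of $u_{i-1}$ and $t_i$, whose non-zero coefficients are minors of $H-\lambda_i$ up to sign.

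There are $n^{O(km)}$ choices for $\dim U$, the $\eta_i$ and the positions of the submatrices. Once they are made, the basis vectors $\Delta_1\cdots\Delta_iu_i$ are fixed integer polynomials in the at most $k(m+1)$ variables $\lambda_i,t_i$. These polynomials are tame: each of at most $n$ steps adds $O(n)$ to the degree and multiplies the bound on the coefficients by $n^{O(n)}$.

If $\dim Y\le k$, we describe $Y$ in the same way. Otherwise we describe $Y^\perp$, which is $H$-invariant because $H$ is symmetric. We then choose a non-zero maximal minor of its basis, in at most $n^k$ ways, and Cramer's rule gives a tame basis of $Y$.

For each of the $n^{O(km)}$ choices, $Y\perp AU$ is a tame system with $O(km)$ parameters. Lemma 2 completes the proof. ∎

**Lemma 5.** *If $\dim U\ge i$ and $\dim Y\ge i+j$, there are disjoint sets $I,J$ of sizes $i,j$ with $r(U,Y)\ge e(I,J)$.*

*Proof.* Choose $I$ so that $U\to F^I$ is onto. The vectors of $Y$ that vanish on $I$ form a space of dimension at least $j$, which maps onto $F^J$ for some $J$ disjoint from $I$. For $a\in I$ and $b\in J$, take $u\in U$ equal on $I$ to the unit vector at $a$, and $y\in Y$ equal on $I\cup J$ to the unit vector at $b$. On pairs between $I$ and $J$, the expression (3) is $\pm1$ at $ab$ and zero elsewhere. The edges between $I$ and $J$ thus give independent equations. ∎

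Say that a graph $A$ on $n$ vertices is *generating* if the identity, $A$ and $A^T$ generate the ring $M_n(\mathbb Z)$. In that case $A$ and $A^T$ have no proper non-zero common invariant subspace over any field. In particular $A$ is weakly connected.

**Theorem 6.** *If $\log^2n\le np\le n/2$, then $D(n,p)$ is generating with high probability.*

*Proof.* Fix $H$ as in Theorem 3. Suppose that over some algebraically closed field a proper non-zero subspace $U$ is invariant under $A$ and $A^T$. Then so is $U^\perp$, and we may assume that $k=\dim U\le n/2$. Both $U$ and $Y=U^\perp$ are $H$-invariant, and $Y\perp AU$.

Apply Lemma 5 with $i=\lceil k/2\rceil$ and $j=n-k-i$. Since $j\ge\max(n/5,n-3i)$, property (H1) gives $r(U,Y)\ge pkn/20$. By Lemma 4, such a subspace exists with probability at most

$$\sum_{k\ge1}n^{O(km)}2^{-pkn/20}=o(1),$$

because $m\log n=o(np)$.

Suppose there is none. By Burnside's theorem, a unital matrix algebra over an algebraically closed field with no proper non-zero invariant subspace is the full matrix algebra. Hence the ring $\mathcal R$ generated by $A$ and $A^T$ maps onto $M_n(\mathbb F_\ell)$ for every prime $\ell$. The finitely generated abelian group $M_n(\mathbb Z)/\mathcal R$ then has no quotient of prime order, so it is zero. ∎

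## 5. Isomorphism and the similarity matrix

**Lemma 7.** *Let $A$ be generating, and let $B=QAQ^T$ be a graph, with $Q$ real orthogonal. Then $Q$ or $-Q$ is a permutation matrix.*

*Proof.* Conjugation by $Q$ sends $A$ and $A^T$ to integer matrices, so it does the same to $E_{ii}$. The diagonal entries of $QE_{ii}Q^T$ are the squares of the entries in column $i$ of $Q$. They are integers with sum one. Hence $Q=PD$, with $P$ a permutation matrix and $D$ a diagonal matrix of signs. As $A$ and $DAD=P^TBP$ are both non-negative, they are equal. Thus $D$ commutes with $A$ and $A^T$, and is scalar. ∎

The inequality in the next theorem is a form of Haagerup's Cauchy–Schwarz inequality [6]. The passage from equality to orthogonal similarity is familiar from the theory of matrix product states [3]. Theorem 6 is what turns this similarity into an isomorphism.

**Theorem 8.** *All graphs $A,B$ satisfy $\rho(A,A)+\rho(B,B)\ge2\rho(A,B)$. If $A\sim D(n,p)$ with $\log^2n\le np\le n/2$, then with high probability the following holds for every graph $B$ with at most $n$ vertices. Equality holds if and only if $B=PAP^T$ for a permutation matrix $P$. In that case $\mathbf S=\mathbf S(A,B)$ is invertible, and*

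$$P=\mathbf S(\mathbf S^T\mathbf S)^{-1/2}.$$

*Proof.* Let $X$ be an eigenvector of the map (1) for $\rho(A,B)$, with Frobenius norm one. Write its singular value decomposition as $X=U\Sigma V^T$, where $\Sigma$ is positive diagonal of order $\operatorname{rank}X$. Put

$$\tilde A=\Sigma^{1/2}V^TAV\Sigma^{1/2},\qquad \tilde B=\Sigma^{1/2}U^TBU\Sigma^{1/2}.$$

Then $\rho(A,B)=2\operatorname{tr}(X^TBXA^T)=2\langle\tilde A,\tilde B\rangle$.

Let $\Phi(Z)=AZA^T+A^TZA$. Its Rayleigh quotient at $Z=V\Sigma V^T$ gives $\rho(A,A)\ge2\|\tilde A\|_F^2$, and likewise $\rho(B,B)\ge2\|\tilde B\|_F^2$. Therefore

$$\rho(A,A)+\rho(B,B)-2\rho(A,B)\ge2\|\tilde A-\tilde B\|_F^2\ge0 .$$

Isomorphic graphs clearly give equality.

From now on assume that $A$ is generating and satisfies (H1). For any positive semi-definite $Z$,

$$\ker\Phi(Z)=\{x:\ Ax\in\ker Z,\ A^Tx\in\ker Z\}. \tag{4}$$

If equality holds, then $\tilde A=\tilde B$ and $Z=V\Sigma V^T$ satisfies $\Phi(Z)=\rho(A,A)Z$. By (4), $\ker Z$ is invariant under $A$ and $A^T$, so it is zero. Thus $X$ has rank $n$, the graph $B$ has exactly $n$ vertices, and $U$ and $V$ are orthogonal. Now $U^TBU=V^TAV$, and Lemma 7 shows that the graphs are isomorphic.

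If $B=PAP^T$, induction in (1) gives $\mathbf S(A,B)=PS$, where $S=\mathbf S(A,A)$. It remains to prove that $S$ is positive definite. It is positive semi-definite and non-zero, and $\Phi^2(S)=\rho(A,A)^2S$; see [2, Sections 2 and 5]. Put $K_0=\ker S$ and $K_1=\ker\Phi(S)$. By (4), both $A$ and $A^T$ map $K_0$ into $K_1$ and $K_1$ into $K_0$. So $K_0\cap K_1$ and $K_0+K_1$ are common invariant subspaces. If $K_0\ne0$, it follows that $\mathbb R^n=K_0\oplus K_1$. Every odd power of $H$ then has trace zero, which is impossible since $G$ is not bipartite. ∎

In the next two sections we recover $Q$ from inner products. For a word $w$ in the letters $A$, $A^T$ and $H$, we write $w(A)$ for the corresponding product, and $w(B)$ for the same product of $B$, $B^T$ and $B+B^T$.

**Lemma 9.** *Let $A$ be generating on $n$ vertices, and let $B$ be a graph with at most $n$ vertices. Let $x,x'$ be real vectors, and let $\mathcal W$ be a set of words such that the vectors $w(A)x$, $w\in\mathcal W$, span $\mathbb R^n$. If*

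$$\langle w(A)x,\,A^iw'(A)x\rangle=\langle w(B)x',\,B^iw'(B)x'\rangle$$

*for all $w,w'\in\mathcal W$ and $i=0,1$, then $B$ is isomorphic to $A$.*

*Proof.* The case $i=0$ shows that $w(A)x\mapsto w(B)x'$ extends to an isometry $Q$. Hence $B$ has $n$ vertices and $Q$ is orthogonal. The case $i=1$ gives $Q^TBQ=A$, and Lemma 7 applies. ∎

## 6. A structure graph with seven vertices

We first show that three multiplications by $A$ reach the whole space, if multiplications by $H$ are free.

**Lemma 10.** *Let $\log^4n\le np\le n/2$. With high probability, for every real eigenvector $v$ of $H$, the space $\mathbb R^n$ is spanned by the vectors $w(A)v$, where $w$ is a word in $H$ and $A$ with at most three letters $A$.*

*Proof.* Fix $H$ as in Theorem 3. For an $H$-invariant subspace $U\subseteq\mathbb R^n$, let $U^+$ be the smallest $H$-invariant subspace containing $U+AU$. We must show that $U^{+++}=\mathbb R^n$ for every eigenline $U$. Put $k=2\lfloor n/\log^2n\rfloor$. We apply Lemma 4 twice, to complexified subspaces.

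First, with high probability $\dim U^+>k$ for every eigenline $U=\mathbb Ru$. Otherwise $Y=(U^+)^\perp$ has codimension at most $k$ and $Y\perp AU$. By (H2), and since independent sets have $o(n)$ vertices, the support of $u$ contains a matching of $G$ with at least $\delta n/3$ edges. For these edges the expressions (3) are independent linear forms in $y$. Restricting them to $Y$ gives $r(U,Y)\ge\delta n/3-k$. As $km\log n=o(n)$, the bound of Lemma 4 tends to zero.

Second, with high probability there are no $H$-invariant subspaces $U',Y'$ of dimension $k$ with $Y'\perp AU'$. Indeed, Lemma 5 with $i=j=k/2$ and (H1) give $r(U',Y')\ge pk^2/8$. As $pk\ge\log^2n$, the bound of Lemma 4 again tends to zero.

For $H$-invariant subspaces $X$ and $Y$, the identity $A^T=H-A$ shows that $Y\perp X^+$ if and only if $Y^+\perp X$. If $U^{+++}\ne\mathbb R^n$, some eigenline $Y$ is orthogonal to it. Then $Y^+$ is orthogonal to $U^{++}$, which contains $AU^+$. By the first step, $U^+$ and $Y^+$ contain $H$-invariant subspaces of dimension $k$. This contradicts the second step. ∎

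**Theorem 11.** *Let $W$ be a $7\times7$ matrix whose entries are positive and algebraically independent over $\mathbb Q$. Let $A\sim D(n,p)$ with $\log^4n\le np\le n/2$. With high probability, every graph $B$ with at most $n$ vertices and with $\rho(W,B)=\rho(W,A)$ is isomorphic to $A$.*

Almost every positive matrix $W$ qualifies. By the Lindemann–Weierstrass theorem, one may take the entries $e^{\sqrt\ell}$ for the first 49 primes $\ell$.

*Proof.* Assume the conclusions of Theorem 6 and Lemma 10. We may replace $B$ by a weak component that attains $\rho(W,B)$, since a component isomorphic to $A$ must be all of $B$. Note that $B\ne0$.

*From one structure graph to all.* For a positive $7\times7$ matrix $T$, both $M(T,A)$ and $M(T,B)$ are irreducible. Their Perron roots are simple, and so are real analytic in $T$. By the Tarski–Seidenberg theorem, the set where these roots agree is described by the signs of finitely many non-zero polynomials with rational coefficients. None of them vanishes at $W$, so the set contains a neighbourhood of $W$. By analyticity and continuity,

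$$\rho(T,A)=\rho(T,B)\qquad\text{for all non-negative }7\times7\text{ matrices }T. \tag{5}$$

Taking $T=E_{11}$ shows that $H$ and $B+B^T$ have the same Perron root $\lambda>0$. It is simple for both. Let $v$ and $v'$ be their unit Perron vectors.

*A Taylor coefficient.* For $2\le j\le7$ and $s_2,\dots,s_j\in[0,1)$, take a directed cycle with loops:

$$T=\operatorname{diag}(1,s_2,\dots,s_j,0,\dots,0)+t_1E_{12}+\dots+t_{j-1}E_{j-1,j}+t_jE_{j1}.$$

Write $M(T,A)=M_0+M_1$, where $M_0$ is the value at $t=0$. The largest eigenvalue of $M_0$ is $\lambda$, and it is simple, with eigenvector $x=e_1\otimes v$. So the largest eigenvalue $\rho$ of $M_0+M_1$ is analytic near $t=0$.

Let $R(z)$ be the inverse of $z-M_0$ on $x^\perp$, extended by zero on $x$. It is block diagonal. Taking a Schur complement gives, for small $t$,

$$\rho=\lambda+\sum_{i\ge0}x^TM_1\big(R(\rho)M_1\big)^ix .$$

Expanded in blocks, the sum runs over non-empty closed walks from vertex $1$ of the cycle, in which edges may be crossed in either direction. Each crossing of edge $i$ contributes a factor $t_i$. Modulo $t_1^2,\dots,t_j^2$, only the two walks that go once around the cycle remain. Their contributions are transposes of each other, and hence equal. Thus the coefficient of $t_1\cdots t_j$ in $\rho$ is

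$$2\,v^TA(\lambda-s_2H)^{-1}A\cdots A(\lambda-s_jH)^{-1}Av .$$

The same computation applies to $B$, and by (5) the two coefficients agree.

*Conclusion.* Expanding in powers of $s_2,\dots,s_j$, we find that all the numbers

$$v^TAH^{a_2}A\cdots AH^{a_j}Av\qquad(2\le j\le7,\ \ a_i\ge0)$$

agree with their counterparts for $B$. We also have $Hv=\lambda v$, $v^Tv=1$, $v^TAv=\lambda/2$ and $A^T=H-A$, and the same identities for $B$. Therefore $v^Tw(A)v=v'^Tw(B)v'$ for every word $w$ with at most seven letters other than $H$. Since $3+1+3=7$, Lemma 9 applies to the words of Lemma 10. ∎

## 7. The number of iterations needed

Perron roots describe the iteration in the limit. We now give a finite version of Theorem 8 that involves only integers. In this section words use only the letters $A$ and $A^T$, and $\mathbf 1$ is the all-ones vector.

The number $N_w(A)=\mathbf 1^Tw(A)\mathbf 1$ counts the walks that follow edges forwards or backwards as $w$ prescribes. The iterates of (1) are

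$$X_k=\sum_{|w|=k}w(B)\mathbf 1\,(w(A)\mathbf 1)^T .$$

If $\sigma_k(A,B)$ denotes the sum of the entries of $X_k$, it follows that

$$\sigma_k(A,A)+\sigma_k(B,B)-2\sigma_k(A,B)=\sum_{|w|=k}\big(N_w(A)-N_w(B)\big)^2. \tag{6}$$

**Lemma 12.** *For $A\sim D(n,1/2)$, with high probability the vectors $w(A)\mathbf 1$ with $|w|\le\log_2n+1509$ span $\mathbb R^n$.*

*Proof.* It suffices to prove this modulo $2$. For $x\in\mathbb F_2^n$, let $V_j(x)$ be the span of the vectors $w(A)x$ with $|w|\le j$. By Theorem 6 we may assume that these spaces grow strictly until they fill $\mathbb F_2^n$, so that

$$\dim V_j(x)\ge\min(j+1,n)\qquad\text{for all }x\ne0. \tag{7}$$

We estimate the remaining bad events for a uniform matrix in $M_n(\mathbb F_2)$. Conditioning on a zero diagonal multiplies their probabilities by at most $2^n$.

*An exposure process.* We keep a list of independent vectors. A *run* from $a$ seeds adds the seeds to the list and puts them in a new first-in first-out queue. A step removes a vector $z$ from the queue and reveals $Az$ and then $A^Tz$. A revealed vector outside the span of the list joins both the list and the queue. Otherwise we record a *failure*. After $i$ steps with $f$ failures the queue has $a+i-f$ members. A run with fewer than $2a$ failures therefore never exhausts its queue.

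Let $Z$ be the span of the vectors removed before $z$, in any run. Given the past, $Az$ is uniform on a coset of $Z^\perp$, and then $A^Tz$ is uniform on a coset of $(Z+\mathbb F_2z)^\perp$. Our list will never exceed $n/20$ vectors, so each revealed vector fails with conditional probability at most $2^{-0.9n}$.

Make a first run of 500 steps from independent seeds $y_1,y_2$. It has four or more failures with probability $O(2^{-3.6n})$. Summed over all seeds, this is $o(2^{-n})$. With fewer failures, the list spans a space $Y$ of dimension at most 1002, and at least 499 of its vectors have not been removed.

If $x_1,\dots,x_5$ are independent modulo $Y$, continue with a second run of $\lfloor n/50\rfloor$ steps from these seeds. It has ten or more failures with probability at most $n^{10}2^{-9n}$. Throughout this run $Y$ has dimension at least 499 modulo $Z$, so each $Az$ is orthogonal to $Y$ with conditional probability at most $2^{-499}$. The probability that the run is completed with every $Az$ orthogonal to $Y$ is thus at most $2^{-9n}$. Summed over the at most $2^{7n}$ choices of all seven seeds, both bounds are $o(2^{-n})$.

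*Conclusion.* Assume (7), and that none of these events occurs. Let $y\ne0$, and choose independent $y_1,y_2\in V_1(y)$. Then $Y\subseteq V_{501}(y)$. By (7), we can choose $x_1,\dots,x_5\in V_{1006}(\mathbf 1)$ independent modulo $Y$.

Regard these five seeds as generation zero of the second run. There are at most nine failures, so once generation $g-1$ has been processed, generation $g$ has at least $5\cdot2^g-9\cdot2^{g-1}=2^{g-1}$ members. Every removed vector therefore has generation at most $\log_2n+1$. Hence some vector of $V_{\lfloor\log_2n\rfloor+1008}(\mathbf 1)$ is not orthogonal to $V_{501}(y)$. Transposing, $y$ is not orthogonal to $V_{\lfloor\log_2n\rfloor+1509}(\mathbf 1)$. Since $y\ne0$ was arbitrary, this space is $\mathbb F_2^n$. ∎

**Theorem 13.** *Let $A\sim D(n,1/2)$. There is an absolute constant $C$ such that, with high probability, the following are equivalent for every graph $B$:*

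1. *$B$ is isomorphic to $A$;*
2. *$N_w(B)=N_w(A)$ for all words $w$ of length at most $2\log_2n+C$;*
3. *$\sigma_k(A,A)+\sigma_k(B,B)=2\sigma_k(A,B)$ for $0\le k\le2\log_2n+C$.*

*On the other hand, with high probability some graph not isomorphic to $A$ has the same numbers $N_w$ for all words of length at most $2\log_2n-2\log_2\log_2n-3$.*

*Proof.* Statement 1 implies 2, and 2 is equivalent to 3 by (6). Assume 2. The empty word shows that $B$ has $n$ vertices. Apply Lemma 9 with $x=x'=\mathbf 1$ and the words of Lemma 12. The inner products required there are numbers $N_w$ with $|w|\le2\log_2n+3019$, so 1 follows with $C=3019$.

For the last assertion, let $h$ be the integer part of the stated length. There are fewer than $2^{h+1}\le n^2/(4\log_2^2n)$ words of length at most $h$. On zero-one matrices, each count takes at most $n^{h+2}\le2^{2\log_2^2n}$ values. So at most $2^{n^2/2}$ lists of counts occur. At most $n!\,2^{n^2/2}$ of the $2^{n(n-1)}$ possible graphs $A$ are therefore determined by their list. ∎

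## 8. Concluding remarks

If $2np-\log n\to-\infty$, then with high probability $D(n,p)$ has an isolated vertex. It is then not generating, and deleting that vertex changes no Perron root. The range of Theorems 6 and 8 is thus within a factor $O(\log n)$ of the best possible. The proof given here does not close this gap.

**Conjecture 14.** *If $p\le1/2$ and $2np-\log n\to+\infty$, then $D(n,p)$ is generating with high probability.*

Theorem 11 concerns the exact value of a Perron root. At $p=1/2$ any identifying invariant must carry on the order of $n^2$ bits, so no test at fixed precision is implied. Irrational weights are needed only to treat infinitely many graphs at once. For a given $n$ and graphs without multiple edges, finitely many pairs have to be separated, so $W$ can be replaced by a nearby rational matrix and rescaled to a graph with multiple edges.

We do not know whether seven vertices are needed. Two are not enough: every real $2\times2$ matrix $W$ is orthogonally similar to $W^T$, so $\rho(W,A)=\rho(W,A^T)$, and almost no graph is isomorphic to its converse.

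Finally, the directions of the edges are essential to the argument. For symmetric $A$ we have $M(W,A)=(W+W^T)\otimes A$, so its eigenvalues reveal nothing beyond the spectrum of $A$. Our results therefore do not settle the conjecture of van Dam and Haemers.
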